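# Extended RDF Entailment Is Undecidable without Rules, and So Is RDFS Query Containment over a Data Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended RDF (ERDF) adds two negations, total properties, and derivation rules to RDFS. Its stable model semantics is known to be undecidable, by a reduction that relies on rules. We show that no rules are needed: it is $\Pi^0_1$-complete to decide whether a finite ground ERDF graph entails the weak negation of one ground triple. The cause lies in RDFS itself. Once `rdf:type` is a subproperty of `rdfs:subPropertyOf`, the RDFS entailment rules can operate a stack. The same construction shows that, under plain RDFS entailment, containment between two ground atomic queries over a given data signature is undecidable. Both results depend on this one triple. Containment is decidable over data from which the triple does not follow. If an ERDF graph declares the triple false, stable model entailment is in coNEXPTIME, provided that rule conditions are conjunctions of possibly negated triples and that each triple of the rules and the query has at most one variable occurrence.

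## 1. Introduction

Reasoning on the Semantic Web is organized in layers, with RDFS (Hayes, 2004) at the bottom and rule languages above it. RDFS entailment of a ground triple is decidable in polynomial time (ter Horst, 2005). So when a combined language turns out to be undecidable, it is natural to look for the cause in the upper layer.

A prominent case is *Extended RDF* (ERDF), introduced by Analyti, Antoniou, Damásio, and Wagner (2008a). An ERDF ontology $\langle G,P\rangle$ consists of a graph $G$, which may contain strongly negated triples $\neg p(s,o)$, and a program $P$, whose rules may also use weak negation $\sim$. Three features of its semantics matter here:

1. Properties are resources, and reserved terms may occur in any position of a triple.
2. A property may be declared *total*. Each stable model then makes it true or false on every pair of resources.
3. The universe is infinite, because it contains the terms `rdf:_1`, `rdf:_2`, ….

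Analyti et al. prove undecidability with a program that guesses a tiling through recursive weak negation. They ask which syntactic restrictions make entailment decidable. We show that restricting the program cannot be enough, since the problem is undecidable for the empty program.

As an example, write $\mathit{sp}$, $\mathit{dom}$, $\mathit{rng}$ for `rdfs:subPropertyOf`, `rdfs:domain`, `rdfs:range`, and consider the triple

$$\theta \;=\; \mathit{sp}(\mathit{type},\mathit{sp})$$

together with

$$x_1(a,z),\qquad x_2(z,x_1),\qquad \mathit{rng}(x_2,y_1),\qquad \mathit{dom}(y_1,y_2).$$

The range statement gives $\mathit{type}(x_1,y_1)$, which $\theta$ turns into $\mathit{sp}(x_1,y_1)$. Hence $y_1(a,z)$ holds. The domain statement now gives $\mathit{type}(a,y_2)$, and so $\mathit{sp}(a,y_2)$. If $\mathit{dom}$ and $\mathit{rng}$ are exchanged, the inference fails. Passing from a subject or an object to its predicate thus pushes one of two symbols, and $\mathit{dom}$ and $\mathit{rng}$ pop them.

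Our results are the following:

1. Under plain RDFS entailment, it is undecidable whether every data graph over a given signature that yields a ground triple $t$ also yields a ground triple $t'$ (Theorem 4.1).
2. It is undecidable whether $\langle G,\emptyset\rangle\models^{st}{\sim}t$, for a ground ERDF graph $G$ and a ground triple $t$ (Theorem 5.1).
3. If $\neg\theta\in G$, the second problem becomes decidable, with no other condition on $G$. Decidability extends to *unary* queries and simple unary rules, which may use both negations (Theorem 6.1). Excluding $\theta$ also makes the first problem decidable (Proposition 6.1).

Section 2 fixes notation, and Section 3 relates RDFS graphs to pushdown systems. Sections 4 and 5 give the undecidability results, and Section 6 the decidability results. Section 7 discusses related work, and Section 8 concludes. Appendix A recalls the semantics, and Appendix B contains the proofs.

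## 2. ERDF Stable Models as Sets of Facts

In this section, we restate the stable model semantics in a form suited to our proofs.

Ontologies are finite, and their graphs are skolemized and therefore ground. Queries are sentences over the vocabulary of the ontology. We omit namespaces and write $\mathit{sc}$, $\mathit{TP}$, $\mathit{TC}$ for `rdfs:subClassOf`, `erdf:TotalProperty`, `erdf:TotalClass`. The *core properties* are $\mathit{type},\mathit{sp},\mathit{sc},\mathit{dom},\mathit{rng}$. The *built-in* terms are those of the RDF, RDFS, and ERDF vocabularies, except the terms `rdf:_i`.

The finite set $K$ of *names* consists of the built-in terms and the terms of the ontology and the query. The remaining terms `rdf:_i` form the set $A$ of *anonymous* terms, and the universe is $\Delta=K\cup A$. In the ERDF semantics $A$ is infinite. As a tool, we also use universes in which $A$ is finite and nonempty.

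A *fact* has the form $p(u,v)$ or $\neg p(u,v)$, with $p,u,v\in\Delta$. A set of positive facts is *saturated* if it is closed under the rules (R1)–(R7) of Appendix A. A fact $p(u,v)$ is *total in* a set $X$ if $\mathit{type}(p,\mathit{TP})\in X$, or if $p=\mathit{type}$ and $\mathit{type}(v,\mathit{TC})\in X$.

We identify a Herbrand interpretation with the set of facts that it satisfies. Thus, an *interpretation* is a set of facts that:

- contains the axioms and is closed under all rules of Appendix A;
- contains no pair $\varphi,\neg\varphi$;
- contains $\varphi$ or $\neg\varphi$ whenever $\varphi$ is total in it.

We write $M^+$ and $M^-$ for the positive and the negative part of $M$.

**Definition 2.1 (Closure inside an interpretation).** Let $M$ be an interpretation and $X\subseteq M$. Then $\mathrm{cl}_M(X)$ is the least set that contains $X$ and the axioms, is closed under the rules of Appendix A, and, for every $\varphi$ that is total in it, contains the one of $\varphi,\neg\varphi$ that lies in $M$. □

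**Definition 2.2 (Simple rule, stages).** A rule is *simple* if its condition has the form $t_1\wedge\dots\wedge t_j\wedge{\sim}t_{j+1}\wedge\dots\wedge{\sim}t_l$, where the $t_i$ are positive or negative triples.

Let $P$ consist of simple rules, and let the interpretation $M$ satisfy $G$ and $P$. The *stages* of $M$ are the sets $M_n=\mathrm{cl}_M(E_n)$. Here $E_0=G$, and $E_{n+1}$ consists of $G$ and the conclusions of the rule instances with $t_1,\dots,t_j\in M_n$ and $t_{j+1},\dots,t_l\notin M$. □

**Lemma 2.1.**

1. *$\mathrm{cl}_M(X)$ is the least interpretation $I$ with $X\subseteq I\subseteq M$.*
2. *If $P$ consists of simple rules, an interpretation $M$ is a stable model of $\langle G,P\rangle$ iff it satisfies $G$ and $P$ and $M=M_k$ for some $k$.*

In particular, the stable models of $\langle G,\emptyset\rangle$ are the minimal interpretations containing $G$. For every interpretation $M\supseteq G$, the set $\mathrm{cl}_M(G)$ is one of them.

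## 3. RDFS Graphs as Pushdown Systems

In this section, we show that RDFS entailment expresses pushdown reachability. All RDF graphs considered consist of URIs only and do not use the ERDF vocabulary.

**Definition 3.1 (Signature, data graph).** A *signature* consists of two disjoint finite sets of URIs: the *hidden* URIs, which include the built-in terms, and the *data properties*. All other URIs are *free*.

A *data triple* is a triple $p(u,v)$ in which $u$ and $v$ are free and $p$ is free or a data property. A *data graph* is a finite set of data triples. □

Data can therefore introduce individuals and properties, but cannot mention any core property. We call a URI a *node* if it is neither built-in nor a data property.

**Definition 3.2 (Stack graph).** A *stack graph* $G$ consists of $\theta$ and finitely many triples of the forms listed for $G$ below. Here $u,v,x$ are nodes, $p,r$ are data properties, and $\mathit{sp}(r,\mathit{dom})$ and $\mathit{sp}(r,\mathit{rng})$ always occur together. Given a possibly infinite set $D$ of data triples, the table defines *moves* between nodes.

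| Triples | Moves |
|---|---|
| $x(u,v)$ in $G$ or in $D$ | from $u$ to $x$, pushing 0; from $v$ to $x$, pushing 1 |
| $\mathit{dom}(u,v)$ in $G$ | from $u$ to $v$, popping 0 |
| $\mathit{rng}(u,v)$ in $G$ | from $u$ to $v$, popping 1 |
| $\mathit{sp}(u,v)$ in $G$ | from $u$ to $v$, keeping the stack |
| $\mathit{sp}(r,\mathit{dom}),\mathit{sp}(r,\mathit{rng})$ in $G$, and $r(u,v)$ in $D$ | from $u$ to $v$, popping either symbol (a *data pop*) |
| $\mathit{dom}(p,x)$ in $G$, and $p(u,v)$ in $D$ | from $u$ to $x$, keeping the stack (an *exit*) |

A *configuration* is a pair of a node and a stack in $\{0,1\}^*$, written top first. We write $u\leadsto v$ if some possibly empty run leads from $(u,\varepsilon)$ to $(v,\varepsilon)$. □

**Lemma 3.1.** *Let $G$ be a stack graph, $D$ a set of data triples, and $u,v$ nodes occurring in $G\cup D$. Then $G\cup D\models^{RDFS}\mathit{sp}(u,v)$ iff $u\leadsto v$.*

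## 4. Undecidability of RDFS Query Containment

Reachability in a given pushdown system is decidable. In this section, we show that quantifying over the data makes it undecidable.

**Definition 4.1 (Containment).** Let a signature, a finite RDF graph $G$, and two ground triples $t,t'$ over the vocabulary of $G$ be given. We say that $t$ is *contained in* $t'$ if every data graph $D$ with $G\cup D\models^{RDFS}t$ satisfies $G\cup D\models^{RDFS}t'$. □

We use the *rectangle tiling problem*. An instance $\mathcal D$ consists of a finite set $T$ of tiles, relations $H,V\subseteq T\times T$, and four subsets of $T$, one for each border. A solution is a tiling of some finite nonempty rectangle in which horizontal neighbors are in $H$, vertical neighbors are in $V$, and each border uses tiles of its subset. Solvability is $\Sigma^0_1$-complete, by the usual encoding of halting computations (see van Emde Boas, 1997; Giammarresi & Restivo, 1997).

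Let $\Gamma=T\times\mathbb Z_3\times\{\mathit{inner},\mathit{last}\}$. The second component of a letter is its *level*, and $\Gamma_{\mathit{last}}$ is the set of letters marked *last*. A *row* is a sequence of *inner* letters followed by one *last* letter, and $\mathit{Row}$ is the set of rows.

Let $\mathcal F$ be the set of concatenations $\rho_1\cdots\rho_m$ of $m\ge1$ rows such that:

- the letters of $\rho_j$ have level $j \bmod 3$;
- each row respects $H$ and the left and right borders;
- $\rho_1$ respects the bottom border and $\rho_m$ the top border.

The language $\mathcal F$ is regular. It neither requires the rows to have equal length nor enforces $V$. For these purposes, put

$$V'=\{((\tau,j,b),(\tau',j+1,b)) \mid (\tau,\tau')\in V,\ j\in\mathbb Z_3,\ b\in\{\mathit{inner},\mathit{last}\}\}.$$

Fix $\lambda\ge2$ and an injective code $c:\Gamma\to 1\{0,1\}^{\lambda-1}$, extended to words. The data properties are $e$, $f$, $o$, and $r_{\gamma\delta}$ for $(\gamma,\delta)\in V'$. The property $o$ is needed only in Section 5. Define the regular languages

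$$\begin{aligned}
\mathit{Good}&=c(\mathcal F)\,0, &
\mathit{Skip}&=\{\varepsilon\}\cup c(\mathit{Row})\cup \mathit{Good},\\
\mathit{Bad}_e&=\{0,1\}^*\setminus \mathit{Good}, &
\mathit{Bad}_f&=\{0,1\}^*\,c(\Gamma_{\mathit{last}}\Gamma^+)\,0,\\
\mathit{Bad}_{r_{\gamma\delta}}&=\{0\}\cup c\big((\Gamma\setminus\{\gamma,\delta\})\Gamma^*\big)\,0.
\end{aligned}$$

For each $\mathit{Bad}_p$, take a finite automaton with initial state $q_p$, called a *checker*. For $\mathit{Skip}$, take one with initial state $q_*$. The automata have disjoint sets of states, and no transition enters an initial state.

The hidden URIs are the built-in terms, these states, and four URIs $\mathit{pump},\mathit{start},\mathit{pad},\mathit{bad}$. None of them, and no data property, is a term `rdf:_i`. Two further URIs, $\mathit{in}$ and $\mathit{mid}$, are free. The stack graph $G_{\mathcal D}$ consists of $\theta$ and:

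1. $\mathit{pump}(\mathit{pump},\mathit{pump})$, $\ \mathit{sp}(\mathit{pump},\mathit{start})$, and $\mathit{in}(\mathit{start},\mathit{pad})$;
2. $\mathit{sp}(r,\mathit{dom})$ and $\mathit{sp}(r,\mathit{rng})$, for each $r=r_{\gamma\delta}$;
3. $\mathit{dom}(e,q_*)$, and $\mathit{dom}(p,q_p)$ for each data property $p\neq o$;
4. $\mathit{dom}(q,q')$ for each transition from $q$ to $q'$ on 0, and $\mathit{rng}(q,q')$ for each transition on 1;
5. $\mathit{sp}(q,\mathit{bad})$ for each accepting state $q$ of a checker, and $\mathit{sp}(q,\mathit{mid})$ for each accepting state of the $\mathit{Skip}$ automaton.

Finally, let $t_{\mathcal D}=\mathit{sp}(\mathit{pump},q_f)$ and $t'_{\mathcal D}=\mathit{sp}(\mathit{start},\mathit{bad})$.

Intuitively, data that yield $t_{\mathcal D}$ must first push a word of $\mathit{Good}$. The graph delivers this word to $\mathit{mid}$ both whole and without its first row. The data must then supply a path from $\mathit{mid}$, and both stacks follow it. They act as two reading heads, one row apart. Avoiding $t'_{\mathcal D}$ forces the heads to see vertically matching letters.

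**Lemma 4.1.** *If $\mathcal D$ has a solution, there is a data graph $D$ with $\mathit{pump}\leadsto q_f$ and $\mathit{start}\not\leadsto\mathit{bad}$. Conversely, if some possibly infinite set of data triples has these two properties, then $\mathcal D$ has a solution.*

Lemmas 3.1 and 4.1 show that $\mathcal D$ has a solution iff $t_{\mathcal D}$ is not contained in $t'_{\mathcal D}$. Since counterexamples to containment can be enumerated, we obtain:

**Theorem 4.1.** *Containment of ground triples under RDFS entailment, with the graph and the signature as part of the input, is $\Pi^0_1$-complete.*

## 5. Undecidability of the ERDF Stable Model Semantics without Rules

In this section, we let the stable models choose the data. The terms `rdf:_i` provide the free URIs. A triple $o(x,x)$ makes $x$ total, so that $x$ can serve as a predicate.

Let $\mathit{Used}$ be a new URI, which we treat like a built-in term. The ERDF graph $G^*_{\mathcal D}$ consists of $G_{\mathcal D}$ and:

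1. $\mathit{type}(p,\mathit{TP})$ for each data property $p$, and $\mathit{dom}(o,\mathit{TP})$;
2. $\mathit{dom}(\mathit{TP},\mathit{Used})$ and $\mathit{rng}(\mathit{TP},\mathit{Used})$;
3. $\neg\mathit{type}(a,\mathit{Used})$, for each URI $a$ that is not free;
4. $\neg\mathit{type}(a,\mathit{TP})$, for each hidden URI $a$;
5. $\neg t'_{\mathcal D}$.

This graph is finite and ground. Some stable model of $\langle G^*_{\mathcal D},\emptyset\rangle$ contains $t_{\mathcal D}$ iff $\mathcal D$ has a solution, which gives our main result.

**Theorem 5.1.** *Deciding whether $\langle G,\emptyset\rangle\models^{st}{\sim}t$, for a finite ground ERDF graph $G$ and a positive ground triple $t$, is $\Pi^0_1$-complete.*

Three consequences are immediate.

- Credulous answering of a ground triple over an ERDF graph is undecidable.
- Satisfiability is undecidable for programs that consist of one ground constraint $\mathit{false}\leftarrow{\sim}t$. So safety conditions on rule variables do not suffice.
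- No computable function of $G$ and $t$ gives an $n$ such that discarding the terms `rdf:_i` with $i>n$ always preserves the answer.

## 6. Decidability in the Absence of $\theta$

In this section, we show that no other use of the reserved vocabulary can replace $\theta$.

Let $\Sigma$ consist of the core properties and two more letters, $\mathit{subj}$ and $\mathit{obj}$. We view a set of positive facts as a graph with labels in $\Sigma$. A fact $x(u,v)$ gives a $\mathit{subj}$ edge from $u$ to $x$ and an $\mathit{obj}$ edge from $v$ to $x$. If $x$ is a core property, it also gives an $x$ edge from $u$ to $v$.

**Definition 6.1 (Path languages).** Let $X$ be saturated. For $\sigma\in\Sigma$, let $L_\sigma$ be the set of words derivable from $\sigma$, in zero or more steps, by the productions

$$\begin{gathered}
p\to q\quad(p,q\text{ core properties with }\mathit{sp}(q,p)\in X),\\
\mathit{sp}\to\mathit{sp}\ \mathit{sp},\qquad \mathit{sc}\to\mathit{sc}\ \mathit{sc},\qquad
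\mathit{subj}\to\mathit{subj}\ \mathit{sp},\qquad \mathit{obj}\to\mathit{obj}\ \mathit{sp},\\
\mathit{type}\to\mathit{type}\ \mathit{sc}\ \mid\ \mathit{subj}\ \mathit{dom}\ \mid\ \mathit{obj}\ \mathit{rng}.\qquad\square
\end{gathered}$$

By (R1)–(R5), if $X$ has a path from $u$ to $v$ with label in $L_\sigma$, then it has a $\sigma$ edge from $u$ to $v$.

**Lemma 6.1.** *If $X$ is saturated and $\theta\notin X$, every language $L_\sigma$ is regular.*

Regularity yields small models, also in the presence of rules of the following kind.

**Definition 6.2 (Unary ontology).** A formula or rule is *unary* if each of its triples has at most one occurrence of a variable. An ontology $\langle G,P\rangle$ is *unary* if every rule of $P$ is either

1. simple and unary, or
2. a default closure rule $\neg p(?x,?y)\leftarrow{\sim}p(?x,?y)$, where $G$ contains $\mathit{type}(p,\mathit{Property})$ and $\neg\mathit{sp}(\mathit{type},p)$. We then call $p$ *closed*. □

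For example, every ontology without rules is unary, and so is the EU membership ontology of Analyti et al. (2008a). Unary ontologies may combine total and closed properties and classes, recursion through weak negation, and rules that conclude schema triples.

**Lemma 6.2.** *Let $M$ be a stable model of a unary ontology over $K\cup A$, with $A$ finite or infinite, and let $\theta\notin M$. There is a nonempty set $Q$, of size at most exponential in a polynomial of $|K|$, with the following property. For every countable set $\Theta$ with $|\Theta|\ge3$, the ontology has a stable model over $K\cup(Q\times\Theta)$ that satisfies the same unary sentences over $K$ as $M$.*

**Theorem 6.1.** *For unary ontologies $O=\langle G,P\rangle$ with $\neg\theta\in G$ and unary sentences $F$, deciding $O\models^{st}F$ is in coNEXPTIME.*

The same method applies to plain RDFS.

**Proposition 6.1.** *Containment is decidable if only data graphs $D$ with $G\cup D\not\models^{RDFS}\theta$ are considered.*

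Theorem 6.1 does not extend to all rules with two variable occurrences per triple.

**Proposition 6.2.** *Let $P=\{\mathit{sp}(?x,?y)\leftarrow\mathit{type}(?x,?y)\}$. It is undecidable whether $\langle G,P\rangle\models^{st}{\sim}t$, for ground $G$ with $\neg\theta\in G$ and ground $t$.*

## 7. Related Work

In this section, we compare our results with earlier work and record the sources of the techniques.

Analyti et al. (2008a) introduced the idea of using the terms `rdf:_i` as an unbounded supply of objects in a tiling reduction. Analyti et al. (2008b) and Analyti, Damásio, and Antoniou (2015) regain decidability with the $\#n$-stable model semantics, which keeps finitely many of these terms. They show that it agrees with the original semantics for programs without weak negation and queries that are disjunctions of existentially quantified conjunctions of triples. Theorem 5.1 shows that this agreement cannot be extended to the query ${\sim}t$ with any computable choice of $n$. Theorem 6.1 allows weak negation and leaves the semantics unchanged.

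De Bruijn and Heymans (2010) prove that ground RDFS entailment is P-complete. Muñoz, Pérez, and Gutierrez (2009) obtain efficient reasoning by restricting the use of reserved terms, and Pérez, Arenas, and Gutierrez (2010) describe RDFS inference by nested regular expressions. These works concern reasoning over a given graph, whereas we quantify over the data. Motik (2007) derives undecidability from free use of the built-in vocabulary in OWL Full. His proof uses description logic constructors that RDFS lacks.

Containment is undecidable for Datalog (Shmueli, 1993), where the rules are part of the input. In Theorem 4.1 the rules are those fixed by the W3C recommendation. Containment relative to a data signature was studied for description logics by Bienvenu, Lutz, and Wolter (2012). For atomic queries it is decidable in DL-Lite and in $\mathcal{ALC}$, so the usual description logic reading of RDFS does not reveal our result. Oudshoorn, Ortiz, and Šimkus (2026) show that containment of recursive SHACL documents under stable models is undecidable, using constraints with negation.

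The correspondence between chain rules and context-free paths is classical (Yannakakis, 1990; Reps, 1998), and so is the power of two one-way reading heads (Rosenberg, 1966). Our decidability proof builds on filtration (Fischer & Ladner, 1979). It takes the use of three copies from the small model construction for two-variable logic (Grädel, Kolaitis, & Vardi, 1997). Regularity plays a similar part for role inclusions in description logics (Horrocks & Sattler, 2004).

## 8. Conclusions

We have shown that the undecidability of ERDF does not depend on its rules. RDFS alone can check computations, and a choice of data, made by total properties or by a containment test, is enough to exploit this. For ground queries without rules, declaring one triple false restores decidability, and this remains so for unary ontologies and queries.

We have not determined the exact complexity in Theorem 6.1. It also remains open whether that theorem extends to unary rules with arbitrary first-order conditions.

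## Appendix A: ERDF Semantics

We restate Definitions 3.7, 4.6, and 5.1 of Analyti et al. (2008a). The *axioms* are:

- the RDF, RDFS, and ERDF axiomatic triples, where every anonymous term has the axioms of the terms `rdf:_i`;
- $\mathit{type}(x,\mathit{Resource})$, for all $x\in\Delta$;
- $\mathit{type}(l,\mathit{Literal})$ for plain literals $l$, $\ \mathit{type}(l,\mathit{XMLLiteral})$ for well-typed XML literals (identified with their values), and $\neg\mathit{type}(l,\mathit{Literal})$ for ill-typed ones.

The predicate of each axiomatic triple is a core property. Its object is a built-in RDF or RDFS term that is not a core property. The axiomatic triples include $\mathit{dom}(\mathit{sp},\mathit{Property})$ and $\mathit{type}(\mathit{type},\mathit{Property})$.

Apart from coherence and totality, the semantic conditions amount to the following rules.

- **(R1)** $\mathit{dom}(x,y),\ x(u,v)\Rightarrow\mathit{type}(u,y)$.
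- **(R2)** $\mathit{rng}(x,y),\ x(u,v)\Rightarrow\mathit{type}(v,y)$.
- **(R3)** $\mathit{sp}(x,y),\ x(u,v)\Rightarrow y(u,v)$.
- **(R4)** $p(u,x),\ p(x,y)\Rightarrow p(u,y)$, for $p\in\{\mathit{sp},\mathit{sc}\}$.
- **(R5)** $\mathit{type}(u,x),\ \mathit{sc}(x,y)\Rightarrow\mathit{type}(u,y)$.
- **(R6)** $x(u,v)\Rightarrow\mathit{type}(x,\mathit{Property})$.
- **(R7)** The rules
  - $\mathit{type}(x,\mathit{Property})\Rightarrow\mathit{sp}(x,x)$;
  - $\mathit{type}(x,\mathit{Class})\Rightarrow\mathit{sc}(x,x),\ \mathit{sc}(x,\mathit{Resource})$;
  - $\mathit{type}(x,\mathit{Datatype})\Rightarrow\mathit{sc}(x,\mathit{Literal})$;
  - $\mathit{type}(x,\mathit{ContainerMembershipProperty})\Rightarrow\mathit{sp}(x,\mathit{member})$;
  - $\mathit{type}(x,\mathit{TP})\Rightarrow\mathit{type}(x,\mathit{Property})$.
- **(N1)** $\mathit{sp}(x,y),\ \neg y(u,v)\Rightarrow\neg x(u,v)$.
- **(N2)** $\mathit{sc}(x,y),\ \neg\mathit{type}(u,y)\Rightarrow\neg\mathit{type}(u,x)$.
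- **(N3)** $\neg x(u,v)\Rightarrow\mathit{type}(x,\mathit{Property})$.

As in the proofs of Analyti et al., the first condition of their Definition 3.7 is read as defining the truth and falsity extensions of classes. Thus $\neg\mathit{type}(u,y)$ does not itself make $y$ a class.

An interpretation $M$ is a *stable model* of $\langle G,P\rangle$ if there is a finite chain $I_0\subseteq\dots\subseteq I_k=I_{k+1}=M$ with two properties. First, $I_0$ is minimal among the interpretations containing $G$. Second, $I_{n+1}$ is minimal among the interpretations that contain $I_n$ and satisfy the conclusion of every rule instance whose condition holds in all interpretations between $I_n$ and $M$. We write $O\models^{st}F$ if all stable models of $O$ satisfy $F$.

For plain RDFS, omit the ERDF axioms and the last rule of (R7). A saturated set containing the axioms is then an RDFS interpretation. Hence a graph of URIs entails a triple over its vocabulary iff the triple is derivable from the graph and the axioms by (R1)–(R7).

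## Appendix B: Proofs

### Proof of Lemma 2.1

1) The set $\mathrm{cl}_M(X)$ lies in $M$, so it is coherent. By construction it is then an interpretation. Let $I$ be an interpretation with $X\subseteq I\subseteq M$. Since $M$ is coherent, $I$ decides its total facts as $M$ does. So $I$ has all the closure properties of Definition 2.1 and contains $\mathrm{cl}_M(X)$.

2) By 1), an interpretation inside $M$ is minimal among those containing $X$ iff it equals $\mathrm{cl}_M(X)$. A simple condition holds in all interpretations between $M_n$ and $M$ iff $t_1,\dots,t_j\in M_n$ and $t_{j+1},\dots,t_l\notin M$. So the stages form the only candidate chain. The requirement $I_k=I_{k+1}=M$ says that they reach $M$ and that $M$ satisfies $P$. □

### An upper bound on RDFS consequences

Let $G$ be a stack graph and $D$ a set of data triples, over a universe of URIs. Let $J$ be a set of built-in terms that contains no core property and contains all other built-in RDF and RDFS terms. Let $Z_J$ consist of:

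- **(Z1)** all facts with predicate in $J$, all facts with a core predicate and object in $J$, and all loops $\mathit{sp}(u,u)$ and $\mathit{sc}(u,u)$;
- **(Z2)** $G\cup D$, and $\mathit{dom}(u,v)$ and $\mathit{rng}(u,v)$ for each data pop from $u$ to $v$;
- **(Z3)** $\mathit{type}(u,v)$ and $\mathit{sp}(u,v)$, for nodes $u\leadsto v$;
- **(Z4)** $y(u,v)$, whenever $x(u,v)\in G\cup D$ for a node $x$ with $x\leadsto y$.

**Lemma B.1.** *$Z_J$ is saturated and contains the axioms.*

**Proof.** The axioms and all conclusions of (R6) and (R7) lie in (Z1). So does the conclusion of (R1)–(R5) whenever $y\in J$. Assume $y\notin J$. A fact of $Z_J$ with a core predicate and subject in $J$ has its object in $J$, so $x\notin J$ as well. In (R3)–(R5), we may also assume that $x\ne y$, and in (R4) that $u\neq x$, since otherwise the conclusion is a premise.

No $\mathit{sc}$ facts now remain to be considered. The remaining $\mathit{sp}$ facts are $\theta$, the facts $\mathit{sp}(r,\mathit{dom})$ and $\mathit{sp}(r,\mathit{rng})$, and those of (Z3). Only the last kind compose, and $\leadsto$ is transitive. This settles (R4) and (R5).

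For (R3), there are three cases. Every $\mathit{type}$ fact of $Z_J$ has its $\mathit{sp}$ copy in $Z_J$. The facts with predicate $r$ are those of $D$, and their copies are in (Z2). The facts whose predicate is a node are those of (Z4), which are closed along $\leadsto$.

For (R1), if $x$ is a data property, there is an exit from $u$ to $y$. Otherwise there is a move from $x$ to $y$ popping 0, and $x_0(u,v)\in G\cup D$ for some node $x_0\leadsto x$. In both cases $u\leadsto y$. Rule (R2) is treated like the second case, with the symbol 1. □

### Proof of Lemma 3.1

$\Rightarrow$) By Lemma B.1, $\mathit{sp}(u,v)\in Z_J$. For nodes, this means $u\leadsto v$.

$\Leftarrow$) We use induction on the run. The triple $\theta$ is used only to pass from $\mathit{type}(a,b)$ to $\mathit{sp}(a,b)$.

For the empty run, $\mathit{type}(u,\mathit{Resource})$ gives $\mathit{sp}(u,\mathit{Resource})$, then $\mathit{type}(u,\mathit{Property})$, and then $\mathit{sp}(u,u)$. A single move that keeps the stack is an $\mathit{sp}$ triple of $G$ or an exit, and exits are covered by (R1). If the stack is empty at an inner point of the run, use (R4).

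Otherwise the run pushes a symbol from $u$ to some $x$, continues with a run witnessing $x\leadsto y$, and pops the symbol from $y$ to $v$. If the symbol is 0, we have $x(u,z)$ for some $z$, $\ \mathit{sp}(x,y)$, and $\mathit{dom}(y,v)$. These give $y(u,z)$, then $\mathit{type}(u,v)$, and then $\mathit{sp}(u,v)$. The symbol 1 is symmetric. □

### Proof of Lemma 4.1

By construction, $\mathit{start}\not\leadsto\mathit{bad}$ holds iff:

> (∗) whenever $(u,\beta)$ is reachable from $(\mathit{start},\varepsilon)$ and $u$ is the subject of a triple of $D$ with a data property $p\neq o$, we have $\beta\notin\mathit{Bad}_p$.

**From a solution to data.** Write a solution with $m$ rows of length $d$ as a word $\gamma_1\cdots\gamma_n=\rho_1\cdots\rho_m\in\mathcal F$. Put

$$W=c(\gamma_1\cdots\gamma_n)\,0=b_\ell\cdots b_1\,0,\qquad W'=c(\rho_2\cdots\rho_m)\,0,\qquad \nu=(m-1)d\lambda .$$

Let $x_0=\mathit{in}$ and $y_0=\mathit{mid}$, and let $z,x_1,\dots,x_\ell,y_1,\dots,y_\nu$ be distinct terms `rdf:_i`. The data graph $D$ consists of:

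- for $1\le j\le\ell$, the triple $o(x_j,x_j)$, together with $x_j(x_{j-1},z)$ if $b_j=0$, or $x_j(z,x_{j-1})$ if $b_j=1$;
- for $0\le j<\nu$, the triple $r_{\gamma_i\gamma_{i+d}}(y_j,y_{j+1})$, where $i=\lfloor j/\lambda\rfloor+1$;
- $e(x_\ell,x_\ell)$ and $f(y_\nu,y_\nu)$.

We check (∗). The only stack reachable at $x_\ell$ is $W$, which is not in $\mathit{Bad}_e$. Since codes begin with 1, the prefixes of $W$ in $\mathit{Skip}$ are $\varepsilon$, $c(\rho_1)$, and $W$. So the stacks at $\mathit{mid}$ are $W$, $W'$, and $\varepsilon$. The empty stack cannot be popped and lies neither in $\mathit{Bad}_f$ nor in any $\mathit{Bad}_{r_{\gamma\delta}}$.

The nonempty stacks at $y_j$ are $W$ and $W'$ without their first $j$ symbols. There are three cases.

- If $j<\nu$ and $\lambda\mid j$, they begin with $c(\gamma_i)$ and $c(\gamma_{i+d})$, so they are not in $\mathit{Bad}_{r_{\gamma_i\gamma_{i+d}}}$.
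- If $\lambda\nmid j$, their lengths are not congruent to 1 modulo $\lambda$, so they lie in no $\mathit{Bad}_{r_{\gamma\delta}}$.
- If $j=\nu$, they are $c(\rho_m)0$ and $0$, which are not in $\mathit{Bad}_f$.

To see that $\mathit{pump}\leadsto q_f$, push $\nu$ symbols at $\mathit{pump}$, go to $\mathit{start}$, and push $W$ on the way to $x_\ell$. Pop $W$ in the $\mathit{Skip}$ automaton, pop the remaining $\nu$ symbols along the $y_j$, and exit to $q_f$.

**From data to a solution.** Assume (∗), and fix a run from $(\mathit{pump},\varepsilon)$ to $(q_f,\varepsilon)$.

*Step 1: two stacks reach $\mathit{mid}$.* The run arrives at $\mathit{start}$ with some stack $\alpha$ and then pushes 0. Consider the move that pops this occurrence of 0. Deleting $\alpha$ from the configurations between $\mathit{start}$ and this move gives a run from $(\mathit{start},\varepsilon)$.

The move is not a data pop, by (∗) and $0\in\mathit{Bad}_{r_{\gamma\delta}}$. It is not a transition of a checker, since $q_f$ could not be reached afterwards. So it belongs to the $\mathit{Skip}$ automaton. That automaton was entered from a subject $u$ of $e$, with $(u,W)$ reachable from $(\mathit{start},\varepsilon)$ for some $W$. By (∗),

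$$W=c(\gamma_1\cdots\gamma_n)\,0\quad\text{for some}\quad\gamma_1\cdots\gamma_n=\rho_1\cdots\rho_m\in\mathcal F.$$

Put $d=|\rho_1|$ and $W'=c(\gamma_{d+1}\cdots\gamma_n)0$. Both $(\mathit{mid},W)$ and $(\mathit{mid},W')$ are reachable from $(\mathit{start},\varepsilon)$.

*Step 2: both stacks follow one path.* The fixed run leaves the $\mathit{Skip}$ automaton, so it visits $\mathit{mid}$. After its last visit, the only exit it can take is the one to $q_f$. Hence there is a path $\pi$ from $\mathit{mid}$ to a subject of $f$ that consists of pushes and data pops.

Follow $\pi$ from $(\mathit{mid},W)$ and from $(\mathit{mid},W')$. Pushes are always possible, and data pops accept either symbol. By (∗), no data pop is ever met with the stack $0$. So both runs reach the end of $\pi$, and neither removes its bottom symbol.

*Step 3: the letters match.* If $m=1$, then $\rho_1$ is a solution. Let $m\ge2$ and $i^*=n-|\rho_m|$. The run from $W$ must remove the first symbol of $c(\gamma_{i^*})$. Otherwise its final stack would end with $c(\gamma_{i^*}\rho_m)0$ and lie in $\mathit{Bad}_f$.

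For $i\le i^*$, consider the move that removes the first symbol of $c(\gamma_i)$ from $W$. It is a data pop for some $r_{\gamma\delta}$. Just before this move, the two stacks are exactly $W$ and $W'$ without their first $(i-1)\lambda$ symbols. By (∗),

$$i+d\le n\qquad\text{and}\qquad\gamma_i,\gamma_{i+d}\in\{\gamma,\delta\}.$$

In particular, $\gamma_i$ is marked *last* iff $\gamma_{i+d}$ is. By induction on $j$, every row $\rho_j$ therefore has length $d$. So $\gamma_i$ and $\gamma_{i+d}$ have levels $j$ and $j+1$ for some $j$. The levels of $\gamma$ and $\delta$ are also consecutive in $\mathbb Z_3$, and this forces $(\gamma_i,\gamma_{i+d})=(\gamma,\delta)\in V'$. The rows thus form a solution. □

### Proof of Theorem 5.1

We show that $\mathcal D$ has a solution iff some stable model of $\langle G^*_{\mathcal D},\emptyset\rangle$ contains $t_{\mathcal D}$.

$\Leftarrow$) Let $M$ be such a model, and put

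$$D=\{p(u,v)\in M\mid\mathit{type}(p,\mathit{TP})\in M\}.$$

Let $p(u,v)\in D$. By $\theta$, the model $M$ contains $\mathit{sp}(p,\mathit{TP})$. It therefore contains $\mathit{TP}(u,v)$, $\mathit{type}(u,\mathit{Used})$, and $\mathit{type}(v,\mathit{Used})$. Items 3 and 4 of $G^*_{\mathcal D}$ show that $p(u,v)$ is a data triple.

Form $Z_J$ for $G_{\mathcal D}$ and $D$, with $\mathit{TP},\mathit{Used}\in J$ and $\mathit{TC}\notin J$. Put $I=(Z_J\cap M^+)\cup M^-$. This set contains $G^*_{\mathcal D}$ and the axioms. It is closed under (R1)–(R7) by Lemma B.1, and under (N1)–(N3) because $M$ is and (Z1) contains all conclusions of (N3).

No fact $\mathit{type}(x,\mathit{TC})$ lies in $Z_J$. So a fact that is total in $I$ has a predicate that is total in $M$, and it belongs to $D\subseteq I$ or its negation belongs to $M^-$. Thus $I$ is an interpretation, and $I=M$ by minimality.

It follows that $t_{\mathcal D}\in Z_J$, that is, $\mathit{pump}\leadsto q_f$. Moreover $\mathit{start}\not\leadsto\mathit{bad}$, since otherwise the derivation of Lemma 3.1 would put $t'_{\mathcal D}$ into $M$. By Lemma 4.1, $\mathcal D$ has a solution.

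$\Rightarrow$) Let $D$ be the data graph constructed in the proof of Lemma 4.1. Let $B$ consist of the data properties and $x_1,\dots,x_\ell$. Form $Z_J$ with $\mathit{TP},\mathit{TC},\mathit{Used}\notin J$, and obtain $Z'$ by adding:

- $\mathit{dom}(o,\mathit{TP})$, $\mathit{dom}(\mathit{TP},\mathit{Used})$, and $\mathit{rng}(\mathit{TP},\mathit{Used})$;
- $\mathit{type}(x,\mathit{TP})$ and $\mathit{sp}(x,\mathit{TP})$, for $x\in B$;
- $\mathit{TP}(u,v)$ and $\mathit{type}(u,\mathit{Used})$, for free $u,v$;
- $\mathit{Used}(u,v)$ and $\mathit{sp}(u,\mathit{Used})$, for all $u,v$.

Only pushes enter $x_1,\dots,x_\ell$. Hence the only $\mathit{sp}$ facts with object in $B$ are loops, and the facts with predicate in $B$ are those of $D$. The latter have free subjects and objects, which gives (R3) for the facts $\mathit{sp}(x,\mathit{TP})$. The other new cases of (R3) hold because $\mathit{Used}$ contains all pairs and each new $\mathit{type}$ fact has its $\mathit{sp}$ copy.

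For (R4), note also that an $\mathit{sp}$ fact with subject $\mathit{TP}$ or $\mathit{Used}$ is a loop or has its object in $J\cup\{\mathit{Used}\}$. Rules (R1) and (R2) hold because the subjects of $o$ lie in $B$ and the facts with predicate $\mathit{TP}$ have free arguments. Rules (R5)–(R7) hold as in Lemma B.1. So $Z'$ is saturated.

Let $M^*=Z'\cup\{\neg\varphi\mid\varphi\notin Z'\}$. This set satisfies (N1) and (N2) by contraposition, and (N3) by (Z1). So it is an interpretation, and by inspection it contains $G^*_{\mathcal D}$.

Consider the stable model $\mathrm{cl}_{M^*}(G^*_{\mathcal D})$. It contains the triples of $D$ whose predicate is a data property. The triples $o(x_j,x_j)$ then make each $x_j$ total, so it contains all of $D$. By Lemma 3.1, it contains $t_{\mathcal D}$.

**Membership in $\Pi^0_1$.** We claim that $t$ lies in a stable model of $\langle G,\emptyset\rangle$ iff $t\in\mathrm{cl}_I(G)$ for some interpretation $I\supseteq G$ over $K\cup A_0$, with $A_0\subseteq A$ finite and nonempty. This condition is recursively enumerable.

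Given a stable model $M=\mathrm{cl}_M(G)$, restrict it to a universe $K\cup A_0$ that contains a finite derivation of $t$. Conversely, given $I$, choose a map $g:K\cup A\to K\cup A_0$ that is the identity on $K\cup A_0$ and sends $A$ into $A_0$. Then $M=\{\varphi\mid g(\varphi)\in I\}$ is an interpretation, and $\mathrm{cl}_I(G)\subseteq\mathrm{cl}_M(G)$. □

### Proof of Lemma 6.1

Let $S$ consist of $\mathit{sp}$ and the core properties $q$ with $\mathit{sp}(q,\mathit{sp})\in X$. By assumption, $\mathit{type}\notin S$. By (R4), every production for a letter of $S$ has its right side in $S^+$. Hence

$$L_{\mathit{sp}}=S^+,\qquad L_{\mathit{subj}}=\mathit{subj}\,S^*,\qquad L_{\mathit{obj}}=\mathit{obj}\,S^*.$$

Put $C_{\mathit{sp}}=S^+$, and $C_p=\{p\}$ for the other core properties. Consider the following right-linear grammar with regular coefficients, where $p,q$ are core properties and $b\in\{0,1\}$:

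$$\begin{gathered}
[p,b]\to[q,b]\ \text{ if }\mathit{sp}(q,p)\in X,\qquad [p,b]\to C_p,\qquad [p,1]\to C_p\,[\mathit{sc},1],\\
[\mathit{type},b]\to\mathit{subj}\,S^*[\mathit{dom},b]\ \mid\ \mathit{obj}\,S^*[\mathit{rng},b],\\
[\mathit{type},0]\to[\mathit{type},1],\qquad[\mathit{sc},0]\to[\mathit{sc},1].
\end{gathered}$$

Let $R_{p,b}$ be the regular language generated by $[p,b]$. Assigning $L_p$ to $[p,0]$ and $L_pL_{\mathit{sc}}^*$ to $[p,1]$ satisfies these productions, read as inclusions. So $R_{p,0}\subseteq L_p$, and in particular $R_{\mathit{sp},0}=S^+$.

Conversely, $R_{p,0}\subseteq R_{p,1}$, by setting every $b$ in a derivation to 1. Also $R_{p,1}R_{\mathit{sc},1}\subseteq R_{p,1}$, by changing the last step of a derivation. Hence $R_{p,0}R_{\mathit{sc},0}\subseteq R_{p,0}$ for $p\in\{\mathit{type},\mathit{sc}\}$. The languages $R_{p,0}$, together with $L_{\mathit{subj}}$ and $L_{\mathit{obj}}$, therefore satisfy all productions of Definition 6.1. Since $p\in R_{p,0}$, we get $L_p\subseteq R_{p,0}$. □

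### A filtration with copies

Let $X$ be a saturated set over $\Delta=K\cup A$ with $\theta\notin X$. Let $\mathcal U$ be a finite family of subsets of $\Delta$, called *test sets*. We require it to contain $\Delta$ and, for all names $a,b$, the sets $\{a\}$ and $\{y\mid y(a,b)\in X\}$.

Let $\approx$ be an equivalence on $A$ that respects membership in test sets, and let $\Theta$ be a nonempty set of *indices*. The new anonymous terms are the pairs $([a],i)$ with $a\in A$ and $i\in\Theta$. We use the following notions.

- The map $h_i$ fixes names and sends $a\in A$ to $([a],i)$. An *image* is a fact $h_i(\varphi)$ with $\varphi\in X$.
- The *lifts* of $([a],i)$ are the members of $[a]$, and a name is its own lift. Facts are lifted position by position. A new term *lies in* a test set if its lifts do.
- Two terms are *apart* unless both are anonymous and have the same index. A fact is *separated* if the terms in its three positions are pairwise apart.
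- For $U_1,U_2,U_3\subseteq\Delta$, the *box* $U_1(U_2,U_3)$ is the set of facts $x(u,v)$ with $x\in U_1$, $u\in U_2$, $v\in U_3$. A fact over the new universe is *boxed* if its terms lie in test sets whose box is included in $X$.

**Lemma B.2.** *There is such an equivalence $\approx$, with $2^{O(|\mathcal U|^2)}$ classes, such that for every $\Theta$ some saturated set $Y$ over the new universe satisfies:*

1. *$Y$ contains all images and all boxed facts.*
2. *All lifts of a separated fact of $Y$ lie in $X$.*
3. *If $\mathit{sc}(u,v)\in Y$ and $v$ lies in a test set $U$, then for each lift $u'$ of $u$ there is $v'\in U$ with $\mathit{sc}(u',v')\in X$.*

**Proof.** By Lemma 6.1, some morphism $\eta$ from $\Sigma^*$ to a finite monoid recognizes all $L_\sigma$. Only finitely many grammars can arise in Definition 6.1, so the size of the monoid is bounded by a constant. Let $a\approx a'$ if, for all test sets $U,U'$, the two terms agree on:

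- membership in $U$;
- the $\eta$-values of the paths in $X$ from the term to $U$, and of those from $U$ to the term;
- whether $U(\{a\},U')\subseteq X$, and whether $U(U',\{a\})\subseteq X$.

This gives the stated number of classes. Let $\bar X$ consist of the images and the boxed facts. Write $\sigma^*(u,v)$ if $\bar X$ has a path from $u$ to $v$ with label in $L_\sigma$.

*Step 1: lifting paths.* We first show:

> (L) If $\bar X$ has a path from $u$ to a term in a test set $U$, then every lift of $u$ has a path in $X$ to $U$ with the same $\eta$-value. The same holds for paths from $U$ to $u$.

Use induction on the length. The first edge has some lift $u_0\to v_0$ in $X$, and the induction hypothesis applies to $v_0$. So $u_0$ has the required path, and hence so does every term equivalent to it. The other direction is symmetric. Next:

> (P) If $\sigma^*(u,v)$ and $u,v$ are apart, then $X$ has a $\sigma$ edge from every lift of $u$ to every lift of $v$.

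If the path visits a name, apply (L) on both sides of that name. Otherwise some edge joins different indices, and so comes from a boxed fact. Such an edge is *universal*: its ends lie in test sets $U,U'$ such that $X$ has an edge with the same label from each element of $U$ to each element of $U'$. Apply (L) on both sides of this edge. In either case we obtain a path in $X$ with label in $L_\sigma$, which proves (P).

*Step 2: the set $Y$.* Write $y\sqsubseteq x$ if $y=x$ or $\mathit{sp}^*(y,x)$. Put $x(u,v)$ into $Y$ if there is a *witness* $y\sqsubseteq x$ such that either $y(u,v)\in\bar X$, or $y$ is a core property and $y^*(u,v)$. Item 1 is clear. We need two properties of $Y$.

(a) *For a core property $p$, we have $p(u,v)\in Y$ iff $p^*(u,v)$.* One direction is trivial. For the other, let $y$ be a witness. By (P), each lift of $y$ equals $p$ or is a subproperty of $p$ in $X$. So if $y(u,v)$ is an image or is boxed, the same holds for $p(u,v)$. If $y^*(u,v)$, use $L_y\subseteq L_p$.

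(b) *If $x(u,v)\in Y$, then $\mathit{subj}^*(u,x)$ and $\mathit{obj}^*(v,x)$.* It suffices to find a $\mathit{subj}$ edge from $u$ and an $\mathit{obj}$ edge from $v$ to the witness $y$. This is immediate if $y(u,v)\in\bar X$. If $y^*(u,v)$, apply (L) with $U=\Delta$. Then each lift of $u$ is the subject, and each lift of $v$ the object, of some $y$ fact in $X$. Images of these facts give the edges.

Item 3 follows from (a) and (L). Rules (R1) and (R2) follow from (a) and (b), and (R3)–(R5) follow from (a) and the transitivity of $\sqsubseteq$. For (R6), by (b) and (L), each lift of $x$ is the predicate of a fact of $X$, so the conclusion is an image. For (R7), the premise lifts to $X$ by (a) and (P), so again the conclusion is an image. Thus $Y$ is saturated.

*Step 3: item 2.* Let $x(u,v)\in Y$ be separated, with witness $y$, and let $x',u',v'$ be lifts. If $y$ is a core property and $y^*(u,v)$, apply (P) to this path and to $y\sqsubseteq x$, and use (R3).

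Suppose $y(u,v)$ is boxed by $U_1(U_2,U_3)$. By (L), $x'$ equals, or is a superproperty of, some $y'\in U_1$. Since $y'(u',v')\in X$, we get $x'(u',v')\in X$.

There remains the case that $y(u,v)=h_i(y_0(u_0,v_0))$ is an image and is not boxed. Then $u$ and $v$ are not both names, by the choice of test sets. By separation, exactly one is anonymous. Say it is $u$, so that $v=v_0$. Since $x$ is apart from $u$, the possibly empty path from $y$ to $x$ visits a name $a$ or uses a universal edge into some test set $U'$. In the first case put $U'=\{a\}$.

All labels of this path lie in $S$. By (L), $y_0$ equals, or is a subproperty of, every element of $U'$. Hence $U'(\{u_0\},\{v\})\subseteq X$. As $u_0\approx u'$, also $U'(\{u'\},\{v\})\subseteq X$. By (L) again, $x'$ equals, or is a superproperty of, some element of $U'$. So $x'(u',v)\in X$. □

### Proof of Lemma 6.2

Call a fact *unary* if its predicate and at least one of its arguments are names. The *basic sets* are:

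- $\Delta$ and the singletons of names;
- the sets $\{a\in\Delta\mid\varphi(a)\in M\}$ and their complements, where $\varphi(\cdot)$ is a positive or negative fact with one position left blank and names in the other two.

Let $\mathcal U$ consist of the intersections of two basic sets, so that $|\mathcal U|=O(|K|^4)$. Apply Lemma B.2 to $X=M^+$, and put $Q=A/{\approx}$. For a unary fact, either all lifts or none lie in $M$.

*Step 1: the interpretation $N$.* Let $N^+$ be the least saturated set containing the images and those facts of $Y$ that are total in $Y$. Then $N^+\subseteq Y$. By Lemma B.2, a positive unary fact lies in $N^+$ iff it lies in $Y$, and iff its lifts lie in $M$. In particular, a fact is total in $N^+$ iff it is total in $Y$, and iff its lifts are total in $M$.

The *seeds* are:

- the facts $h_i(\psi)$, for negative unary $\psi\in M$;
- the facts $\neg\varphi$, where $\varphi\notin N^+$ is total in $N^+$ or has a closed predicate.

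Let $N^-$ be the closure of the seeds under (N1) and (N2), with positive premises from $N^+$. Put $N=N^+\cup N^-$.

Each seed negates a fact outside $N^+$. By (R3) and (R5), this property is preserved by (N1) and (N2). So $N$ is coherent. It satisfies (N3), because the predicates of seeds and the subjects of $\mathit{sp}$ facts have type $\mathit{Property}$ in $N^+$. Hence $N$ is an interpretation containing $G$.

By the reflexivity of $\mathit{sp}$ and by (R4), each $\neg p(u,w)\in N^-$ comes from a seed $\neg y(u,v)$ in one of two ways:

- **(α)** $w=v$ and $\mathit{sp}(p,y)\in N^+$;
- **(β)** $\mathit{sp}(p,\mathit{type})$, $\mathit{sp}(\mathit{type},y)$, and $\mathit{sc}(w,v)$ lie in $N^+$.

*Step 2: a negative unary fact lies in $N$ iff its lifts lie in $M$.* The "if" direction holds by the choice of seeds. The "only if" direction is clear for unary seeds, because $M$ decides its total facts and satisfies the default closure rules. Let $\psi=\neg p(u,w)\in N$ be unary, with seed $\neg y(u,v)$.

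Consider (α). If $y$ is a name, the seed is unary, and we apply (N1) in $M$. Otherwise $\mathit{type}(y,\mathit{TP})\in N^+$. Suppose that the lifts of $\psi$ are not in $M$. Put

$$U_1=\{a\mid\mathit{type}(a,\mathit{TP})\in M,\ \mathit{sp}(p,a)\in M\}.$$

Let $U_2=\{u\}$ if $u$ is a name, and $U_2=\{a\mid\neg p(a,w)\notin M\}$ otherwise. Define $U_3$ for $w$ symmetrically. Each fact of $U_1(U_2,U_3)$ is total in $M$, and by (N1) its negation is not in $M$. So the box lies in $X$. Then $y(u,v)$ is boxed and total, hence in $N^+$. This contradicts coherence.

Consider (β). Since $\mathit{sp}(p,\mathit{type})\in M$, we may assume $p=\mathit{type}$. If $u$ or $v$ is a name, then $\neg\mathit{type}(u,v)$ is unary and of form (α), so its lifts are in $M$. If $u$ is a name, apply Lemma B.2(3) with $U=\{a\mid\neg\mathit{type}(u,a)\in M\}$, and then (N2). If only $v$ is a name, then $w$ is a name and $\mathit{sc}(w,v)\in M$, so (N2) applies directly.

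Now let $u,v$ be anonymous, so that $w$ is a name. The seed is not unary. Its predicate is not closed, since $\mathit{sp}(\mathit{type},y)\in N^+$. So $y(u,v)$ is total. Suppose again that the lifts of $\psi$ are not in $M$, and define:

- $U_1=\{y\}$ if $y$ is a name, and $U_1=\{a\mid\mathit{type}(a,\mathit{TP})\in M,\ \mathit{sp}(\mathit{type},a)\in M\}$ otherwise;
- $U_2=\{a\mid\neg\mathit{type}(a,w)\notin M\}$;
- $U_3=\{a\mid\mathit{sc}(w,a)\in M\}$, intersected with $\{a\mid\mathit{type}(a,\mathit{TC})\in M\}$ if $\mathit{type}(y,\mathit{TP})\notin N^+$.

Each fact of this box is total in $M$, and by (N1) and (N2) its negation is not in $M$. We reach the same contradiction.

Thus $N$ and $M$ agree on unary facts through lifts. Every new term has a lift, and every old term is a lift. By induction on formulas, with strong negation pushed to the triples, they satisfy the same unary sentences. Likewise, $N$ satisfies the unary rules and constraints. It satisfies the default closure rules by construction.

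*Step 3: $N$ is stable.* Let $M_n=\mathrm{cl}_M(E_n)$ and $N_n=\mathrm{cl}_N(E'_n)$ be the stages. We show by induction on $n$ that each $h_i$ maps the positive facts and the negative unary facts of $M_n$ into $N_n$.

First, $h_i$ maps the unary members of $E_n$ into $E'_n$. For $n=0$ this is trivial. For $n>0$, the image of an applicable rule instance is applicable, by the induction hypothesis and the agreement on unary facts. The other members of $E_n$ are conclusions of default closure rules.

The set $M_n^+$ is generated by (R1)–(R7) and the totality step, starting from the positive axioms, the positive part of $E_n$, and the conclusions of (N3) for unary members of $E_n$. Indeed, all other uses of (N3) are redundant, because closed properties are declared in $G$, and total properties and subjects of $\mathit{sp}$ have type $\mathit{Property}$. Since $h_i(M^+)\subseteq N^+$, each of these steps maps to a step in $N_n$. So $h_i(M_n^+)\subseteq N_n$.

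Let $\neg p(u,w)\in M_n$ be unary. It arises by (α) or (β), with positive premises in $M_n$, from a fact $\neg y(u,v)\in M_n$ that is an axiom, lies in $E_n$, or negates a fact total in $M_n$. Choose a separated fact $\varphi$ of which $y(u,v)$ is a lift, as follows.

- If $u$ is anonymous, give it index $i$.
- If $w$ and $v$ are anonymous, give $v$ index $i$.
- Give the remaining anonymous positions distinct indices other than $i$.

The first two cases exclude each other, and three indices suffice. By Lemma B.2(2), $\varphi\notin N^+$.

Now $\neg\varphi$ is an axiom, or lies in $E'_n$, or negates a fact total in $N_n$. So $\neg\varphi\in N_n$. Each positive premise needed for (α) or (β) is the image of a fact of $M_n^+$ under a single $h_j$, and so lies in $N_n$. Hence $h_i(\neg p(u,w))\in N_n$, which completes the induction.

Choose $k\ge1$ with $M_k=M$. Then $N_k$ contains all images, so it decides all total facts as $N$ does. It also contains the conclusions of the applicable default closure rules and the seeds of the first kind. Hence $N_k=N$, and $N$ is stable by Lemma 2.1. □

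### Proof of Theorem 6.1

Suppose that a stable model of $O$ falsifies $F$. By Lemma 6.2 with $|\Theta|=3$, so does a stable model over a universe with exponentially many anonymous terms. Conversely, suppose that a stable model over such a finite universe falsifies $F$. Lemma 6.2 with $\Theta=\mathbb N$ gives one with countably infinitely many anonymous terms, which we rename to the terms `rdf:_i` outside $K$.

To refute $O\models^{st}F$, it therefore suffices to guess a set of facts over an exponential universe. Checking stability by Lemma 2.1 and evaluating $F$ both take exponential time. □

### Proof of Proposition 6.1

Suppose that $G\cup D$ entails $t$ but neither $t'$ nor $\theta$. Let $K$ consist of the hidden URIs, the data properties, and the terms of $G$. Let $A$ consist of the other URIs of $D$ and the other terms `rdf:_i`. Apply Lemma B.2 to the RDFS closure $X$ of $G\cup D$, with one index and only the required test sets. Omitting the last rule of (R7) does not affect its proof.

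Identify each class with one of its members, choosing a term `rdf:_i` when possible. The resulting map $h$ is idempotent and sends axioms to axioms. So $h(D)$ is a data graph, and $G\cup h(D)$ entails $t$.

The set $\{\varphi\mid h(\varphi)\in Y\}$ is saturated and contains $X$ and $h(D)$. By Lemma B.2(2), it contains neither $t'$ nor $\theta$. Hence $h(D)$ is a counterexample with exponentially many terms. Up to renaming there are finitely many such graphs, and each can be tested. □

### Proof of Proposition 6.2

Replace $\theta$ by $\neg\theta$ in $G^*_{\mathcal D}$, and follow the proof of Theorem 5.1, with the same sets $Z_J$ and $Z'$. There $\theta$ served only to derive $\mathit{sp}(a,b)$ from $\mathit{type}(a,b)$, which the rule now does.

In direction $\Leftarrow$, the interpretation $I$ is closed under the rule. So it contains every stage of $M$, and again $I=M$.

In direction $\Rightarrow$, the set $Z'\setminus\{\theta\}$ is saturated and closed under the rule. Indeed, it does not contain $\mathit{type}(\mathit{type},\mathit{sp})$, and its only $\mathit{sp}$ fact with object $\mathit{sp}$ is a loop. Define $M^*$ from this set.

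The stages of $M^*$ are invariant under all permutations of the terms `rdf:_i` that do not occur in $D$. Facts have finitely many orbits under these permutations, so the stages become constant. By Lemma 2.1, the final stage is a stable model. As before, it contains $D$, and hence $t_{\mathcal D}$. □
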